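\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\begin{document}

\title[Long Latencies under Feedback]{An Optimal Strong Law for Long Latency Periods in a Cloud with Suspendable Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the cloud model of Ghosh and Ghosh, capacity is allotted per customer and the longest latency period up to time $t$ grows like a constant times $\log t$. We ask how far an operator can lower this constant by suspending up to a given fraction of the customers, using information that is $d$ steps old. We assume that the common load is a causal, invertible moving average whose innovations have a positive continuous density with light Weibull-type tails. The best constant is $1/H$, where $H$ is a constrained minimum of the relative entropy rate. For a positive capacity margin, suspension improves the constant if and only if the moving average has a nonzero coefficient at a lag of at least $d$. We compute the gain to first order in the suspendable fraction. For Gaussian innovations we show that, as the margin grows, the gain in $H$ tends to half the logarithm of a ratio of Toeplitz determinants.
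\end{abstract}

\maketitle

{\bf AMS (2020) Subject Classification:} Primary 60F10, Secondary 60F15, 93E20

\section{Introduction}\label{sec:intro}

Not every virtual machine in a cloud has to run at every moment. Providers sell spot or preemptible machines, which they may suspend at short notice; see for example \cite{BBKL}. Providers also monitor their servers, and a load that is correlated over time can be partly forecast. An operator can therefore try to run more machines when the load per machine is likely to be low, and fewer when it is likely to be high.

Ghosh and Ghosh \cite{GG} measure the quality of a cloud service by its \emph{long latency periods}, the time segments over which the accumulated workload exceeds the accumulated capacity. Their customers share a moving average load, the population grows like $t^\alpha$, and each customer is allotted $C_p$ units of capacity above its mean demand. They prove that the longest latency period up to time $t$ is almost surely asymptotic to $\log t/\Lambda^*(C_p)$, where $\Lambda^*$ is a Cram\'er rate function. The moving average coefficients enter $\Lambda^*$ only through their sum, so this law does not reflect how predictable the load is.

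The averages in \cite{GG} are weighted by the size of the population, and the operator has some control over that size. This suggests the question studied here: \emph{how short can the longest latency period be made if the number of active customers is chosen in response to the observed load?} We keep the capacity per active customer fixed. Running a smaller cloud then brings no benefit in itself, and any improvement has to come from timing.

We work with causal, invertible moving averages whose innovations have a regular light-tailed density (Assumption~\ref{as:main}). In this setting the paper contributes the following.
\begin{enumerate}[a)]
\item We find the optimal strong law for every information delay $d\ge1$ and every protected fraction $\rho\in[0,1]$ of the customers. Under every policy the longest latency period is at least $(1/H-o(1))\log t$, and some policy attains this bound. The constant $H$ is the least relative entropy rate of a stationary load against which no suspension rule earns a surplus on average.

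\item We prove a large deviation lower bound that is uniform over all policies. It covers the case $\rho=0$, where the population can change within one segment by a factor that is exponential in the length of the segment.

\item We determine what feedback is worth when $C_p>0$ and $\rho<1$. It improves on the law of \cite{GG} exactly when the memory of the load reaches lag $d$. We obtain the first-order gain as $\rho\uparrow1$ and, for Gaussian innovations, the limiting gain as $C_p\to\infty$.
\end{enumerate}

Section~\ref{sec:model} contains the model, the main results, an example and a comparison with earlier work. Section~\ref{sec:ld} develops the large deviation bounds, and Section~\ref{sec:proofs} derives the main results from them.

\section{Cloud Model and Main Results}\label{sec:model}

We take the workloads from \cite{GG}. There are $K$ groups of customers. At time $t\ge1$, customer $j$ of group $i$ demands $\mu_i+X_{i,j}(t)$, where
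\[
X_{i,j}(t)=\beta_i\cdot Z(t)+\varepsilon_{i,j}(t),\qquad Z(t)=\sum_k\phi_k\xi(t-k).
\]
Here $\beta_i\in\mathbb R^K$, and $(\xi(t),t\in\mathbb Z)$ are i.i.d.\ centered vectors. The $\varepsilon_{i,j}(t)$ are i.i.d., centered and independent of $\xi$, with a moment generating function that is finite near $0$. The mix of the groups is fixed by positive integers $c_1,\dots,c_K$. Put $C=\sum_ic_i$, $\bar\beta=C^{-1}\sum_ic_i\beta_i$, and
\[
\zeta(t):=\bar\beta\cdot\xi(t),\qquad U(t):=\bar\beta\cdot Z(t)=\sum_k\phi_k\zeta(t-k).
\]
The following assumption is in force throughout.

\begin{assumption}\label{as:main}
\begin{enumerate}[(i)]
\item $\phi_k=0$ for $k<0$, $\phi_0=1$, $\|\phi\|_1:=\sum_k|\phi_k|<\infty$, and $\Phi(z):=\sum_k\phi_kz^k$ has no zero with $|z|\le1$.
\item $\zeta(0)$ has a density $e^{-V}$, where $V:\mathbb R\to\mathbb R$ is continuous and, for some $q>1$,
\[
0<\liminf_{|x|\to\infty}\frac{V(x)}{|x|^q}\le\limsup_{|x|\to\infty}\frac{V(x)}{|x|^q}<\infty .
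\]
\end{enumerate}
\end{assumption}

This is more restrictive than the hypotheses of \cite{GG}. It admits all causal, invertible ARMA filters driven by nondegenerate Gaussian innovations, or by finite mixtures of these. By Wiener's lemma, $1/\Phi(z)=\sum_{k\ge0}\psi_kz^k$ with $\psi_0=1$ and $\|\psi\|_1<\infty$. We write $\phi:=\Phi(1)>0$.

Fix a growth exponent $\alpha>0$, an integer delay $d\ge1$, a protected fraction $\rho\in[0,1]$ and a margin $C_p\in\mathbb R$. Let $\mathcal F_t$ be generated by all $\xi(s)$ and $\varepsilon_{i,j}(s)$ with $s\le t$. A \emph{policy} is a sequence of integer-valued random variables $(n(t),t\ge1)$ such that
\[
n(t)\text{ is $\mathcal F_{t-d}$-measurable}\quad\text{and}\quad\max\{1,\rho\lfloor t^\alpha\rfloor\}\le n(t)\le\lfloor t^\alpha\rfloor .
\]
At time $t$ the first $c_in(t)$ customers of group $i$ are active, and each of them is allotted the capacity $\mu_i+C_p$. A suspended customer contributes neither workload nor capacity. For $\rho=1$ this is the model of \cite{GG}.

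As in \cite{GG}, set
\[
S(t):=\sum_{u=1}^t\sum_{i=1}^K\sum_{j=1}^{c_in(u)}X_{i,j}(u),\qquad N(t):=C\sum_{u=1}^tn(u),\qquad\bar X(k,l):=\frac{S(l)-S(k)}{N(l)-N(k)} .
\]
A segment $(k,l)$ with $0\le k<l$ is a \emph{latency period} if $\bar X(k,l)>C_p$. Let $R_t$ be the largest length $l-k$ of a latency period with $l\le t$, or $0$ if there is none. Let $T_r:=\inf\{t:R_t\ge r\}$.

Let $\bar\varepsilon(t)$ be the average of $\varepsilon_{i,j}(t)$ over the active customers, so that the observed average at time $t$ is $\bar X(t-1,t)=U(t)+\bar\varepsilon(t)$. Define
\[
D(t):=U(t)+\bar\varepsilon(t)-C_p,\qquad G(k,l):=\sum_{u=k+1}^ln(u)D(u).
\]
Then $(k,l)$ is a latency period if and only if $G(k,l)>0$.

We now define the optimal constant. Let $Q$ be a stationary law for the sequence $(\zeta(t),t\in\mathbb Z)$. Write $\KL_b(Q)$ for the relative entropy of the $Q$-law of $(\zeta(1),\dots,\zeta(b))$ with respect to its true law. The relative entropy rate of $Q$ is
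\[
h(Q):=\lim_{b\to\infty}\frac{\KL_b(Q)}b=\sup_{b\ge1}\frac{\KL_b(Q)}b .
\]
If $h(Q)<\infty$, then $U(0)\in L^q(Q)$ by \eqref{eq:moment} below, and we can form the $d$-step forecast
\[
M_Q:=E_Q\big[U(0)\,\big|\,\zeta(s),\,s\le-d\big].
\]
With $\ell(y):=\min\{y,\rho y\}=y-(1-\rho)y_+$, put
\begin{equation}\label{eq:H}
H:=\inf\big\{h(Q):\ h(Q)<\infty,\ E_Q\,\ell(M_Q-C_p)\ge0\big\}.
\end{equation}
We call the laws in \eqref{eq:H} \emph{feasible}. For $\rho=1$ the constraint reads $E_QU(0)\ge C_p$. For $\rho=0$ it says that $M_Q\ge C_p$ almost surely. We shall see that $H$ is finite and that the infimum is attained. We use the convention $1/0=\infty$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:main} holds.
\begin{enumerate}[(i)]
\item Under every policy,
\[
\limsup_{r\to\infty}\frac{\log T_r}r\le H\quad\text{and}\quad\liminf_{t\to\infty}\frac{R_t}{\log t}\ge\frac1H\qquad a.s.
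\]
\item There is a policy, in which $n(t)$ depends only on $t$ and the observed averages $\bar X(u-1,u)$ with $u\le t-d$, such that
\[
\lim_{r\to\infty}\frac{\log T_r}r=\lim_{t\to\infty}\frac{\log t}{R_t}=H\qquad a.s.
\]
\end{enumerate}
\end{theorem}

The constant in \cite{GG} is $\Lambda^*(C_p)$, where $\Lambda^*$ is the Fenchel--Legendre transform of $\Lambda(\lambda):=\log Ee^{\lambda\phi\zeta(0)}$. To compare it with $H$, let $\lambda_x$ solve $\Lambda'(\lambda_x)=x$. Let $Q^x$ be the law under which the $\zeta(t)$ are i.i.d.\ with density $\exp\{\lambda_x\phi y-\Lambda(\lambda_x)-V(y)\}$. For $x=C_p$ we write $\lambda_*$ and $Q^*$.

\begin{theorem}\label{thm:gain}
Suppose that Assumption~\ref{as:main} holds and that $C_p>0$.
\begin{enumerate}[(i)]
\item If $\rho<1$ and $\phi_k\ne0$ for some $k\ge d$, then $H>\Lambda^*(C_p)$. In all other cases $H=\Lambda^*(C_p)$.
\item As $\rho\uparrow1$,
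\[
H=\Lambda^*(C_p)+(1-\rho)\lambda_*\chi_d+o(1-\rho),\qquad\chi_d:=\frac12E_{Q^*}\Big|\sum_{k\ge d}\phi_k\Big(\zeta(-k)-\frac{C_p}\phi\Big)\Big| .
\]
\item If $\zeta(0)$ is Gaussian and $\rho<1$, then $H-\Lambda^*(C_p)$ is nondecreasing in $C_p$. As $C_p\to\infty$ it tends to $\frac12\log v_d$, where
\begin{equation}\label{eq:vd}
v_d:=\min_p\frac1{2\pi}\int_{-\pi}^\pi\Big|\frac{p(e^{i\omega})}{\Phi(e^{i\omega})}\Big|^2d\omega
\end{equation}
and $p$ ranges over the real polynomials of degree less than $d$ with $p(0)=1$.
\end{enumerate}
\end{theorem}

\begin{remark}
By least squares, $v_d$ is the ratio of the $d\times d$ to the $(d-1)\times(d-1)$ Toeplitz determinant with symbol $|\Phi|^{-2}$. In particular $v_1=\sum_k\psi_k^2$. The limit in (iii) does not depend on $\rho$. Thus, for Gaussian loads and a large enough margin, any fixed suspendable fraction gives nearly all of the possible gain.
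\end{remark}

\begin{remark}
Since $h$ vanishes only at the true law, $H>0$ if and only if $E\,\ell\big(\sum_{k\ge d}\phi_k\zeta(-k)-C_p\big)<0$. If $\rho<1$ and $\phi_k\neq0$ for some $k\ge d$, this holds for $C_p=0$ and for slightly negative $C_p$. Feedback then keeps the latency periods logarithmic even though the capacity per customer is below the mean demand.
\end{remark}

\begin{example}\label{ex:ar}
Let $\phi_k=\vartheta^k$ with $0<|\vartheta|<1$, and let $\zeta(0)\sim N(0,\sigma^2)$. Then $\Lambda^*(C_p)=C_p^2(1-\vartheta)^2/(2\sigma^2)$, and suspension helps at every delay. The quantities in Theorem~\ref{thm:gain} are
\[
\lambda_*\chi_d=\frac{C_p(1-\vartheta)^2|\vartheta|^d}{\sigma\sqrt{2\pi(1-\vartheta^2)}},\qquad v_d=\frac{1-\vartheta^{2d+2}}{1-\vartheta^{2d}} .
\]
For $d=1$ and a large margin, feedback therefore multiplies the waiting time $T_r$ by about $(1+\vartheta^2)^{r/2}$ on the exponential scale.
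\end{example}

We do not have a closed form for $H$ in general, and the optimal policy comes from a minimax argument rather than a formula. The rest of this section places the results in the literature and explains the main difficulty.

Strong laws of this type begin with Erd\H os and R\'enyi \cite{ER}. Long strange segments of stationary moving averages are treated in \cite{MRS} for heavy tails and in \cite{GS} for light tails. Weighted versions appear in \cite{KS} for i.i.d.\ variables and in \cite{GG} for the present model. In all of these papers the weights are deterministic.

Random weights chosen from the past are familiar in mathematical finance, where $n(t)$ would be a stake and $-G$ a gain. Minimizing the probability of a shortfall at a single distant horizon is studied in \cite{St,HNS} and surveyed in \cite{Ph}; see also \cite{FS}. The role of entropy-minimizing martingale measures goes back to work such as \cite{Fr}, and the constraint in \eqref{eq:H} is a gain--loss condition of the kind used in \cite{BL}. We borrow this duality between stakes and tilted laws.

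The closest computation is that of Dolinsky and Zuk \cite{DZ}. They maximize exponential utility with delayed information and unconstrained stakes in a finite-horizon Gaussian model. Lemma~\ref{lem:gauss} below is a stationary counterpart of their dual problem, and $v_1,v_2$ in Example~\ref{ex:ar} agree with the exponential rates in their Example~1.5. Asymptotic results for related Gaussian models are in \cite{D1,D2}. These works concern the value at one terminal time. Our problem concerns all segments at once, with constrained stakes and innovations that need not be Gaussian.

The difference matters most when $\rho=0$, as the following heuristic shows. The proof in \cite{GG} estimates the probability that each given segment is a latency period. Under feedback, however, the weights within a segment of length $m\asymp\log t$ may vary by a factor exponential in $m$. This leaves room for a gambler's doubling system, which starts with few customers and admits more after each overload until the segment shows a surplus. Such a system can protect a segment chosen in advance even when $H=0$.

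A failed doubling attempt, though, produces a deficit large enough to cancel the surplus of the \emph{preceding} segment. Our lower bound uses this by letting the policy determine which segment becomes a latency period.

\section{Large Deviation Bounds under Feedback}\label{sec:ld}

For a function $F$ of the sequence $\zeta$, we write $F(u)$ for its shift by $u$ time steps. We use the following parts of the Donsker--Varadhan theorem \cite{DV}; see also \cite[Chapter 6]{RS}. The functional $h$ is affine, and the sets $\mathcal K_r:=\{Q:h(Q)\le r\}$ are weakly compact. If $F$ is a bounded continuous function of finitely many $\zeta(t)$, then
\begin{equation}\label{eq:DV}
\limsup_{m\to\infty}\frac1m\log P\Big[\sum_{u=1}^mF(u)\ge my\Big]\le-\inf\{h(Q):E_QF\ge y\}.
\end{equation}

Fix $\theta>0$ with $A_0:=\log Ee^{\theta(1+|\zeta(0)|^q)}<\infty$. The entropy inequality gives
\begin{equation}\label{eq:moment}
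E_Q\big[1+|\zeta(0)|^q\big]\le(h(Q)+A_0)/\theta .
\end{equation}
Independence and Jensen's inequality give
\begin{equation}\label{eq:jensen}
E\exp\Big\{\theta\sum_kw_k(1+|\zeta(k)|^q)\Big\}\le\exp\Big\{A_0\sum_kw_k\Big\}\qquad\text{if }0\le w_k\le1\text{ for all }k .
\end{equation}
When $h(Q)<\infty$, \eqref{eq:moment} implies that $\zeta(t)=\sum_k\psi_kU(t-k)$ holds $Q$-almost surely. Hence $U$ and $\zeta$ generate the same past, up to null sets.

A \emph{rule} is a sequence $a(t)=a(U(t-d-L),\dots,U(t-d))$, where $L\ge0$ and $a:\mathbb R^{L+1}\to[\rho,1]$ is Lipschitz with $\inf a>0$. The rules form a convex set. If $h(Q)<\infty$, then
\begin{equation}\label{eq:dual}
E_Q\,\ell(M_Q-C_p)=\inf_{\text{rules }a}E_Q\big[a(0)(U(0)-C_p)\big].
\end{equation}
Indeed, $\ell(y)=\min_{\rho\le a\le1}ay$, and the minimizing weight $\rho+(1-\rho)1_{\{M_Q<C_p\}}$ is a limit of rules in $Q$-probability.

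By Lemma~\ref{lem:approx} below, each expectation on the right of \eqref{eq:dual} is continuous on $\mathcal K_r$. So the feasible laws in $\mathcal K_r$ form a compact set. A feasible law exists: take $U(t)$ i.i.d.\ uniform on $[C_p,C_p+1]$ and $\zeta(t)=\sum_k\psi_kU(t-k)$. Then $\zeta$ is bounded and $(\zeta(1),\dots,\zeta(b))$ has a density bounded by $1$, so that $h<\infty$. Thus $H$ is finite and attained.

Write $[x]_\nu$ for the projection of $x$ onto $[-\nu,\nu]$. For $y=(y_1,y_2,\dots)$ write $(\psi*y)_j:=\sum_{k=0}^{j-1}\psi_ky_{j-k}$. The first theorem provides a good rule for the operator, and a bounded load that defeats every choice of weights on average.

\begin{theorem}\label{thm:tool}
\begin{enumerate}[(i)]
\item If $0<r<H$, there are a rule $a$ and $\kappa>0$ such that
\[
F(t):=a(t)(U(t)-C_p)+\kappa\big(1+|U(t)-C_p|\big)
\]
satisfies $EF(0)<0$ and $P[\sum_{u=1}^mF(u)\ge0]\le e^{-rm}$ for all large $m$.
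\item For every $\epsilon>0$ there are $B,\eta,\delta>0$ and random variables $Y_1,Y_2,\dots$ in $[-B,B]$ with the following properties. For all $j\ge1$,
\begin{equation}\label{eq:drift}
E\,\ell\big(E[Y_j\mid Y_i,\,i\le j-d]-C_p-\eta\big)\ge0 .
\end{equation}
Each $(Y_1,\dots,Y_j)$ has a density $g_j$, and for all large $m$,
\begin{equation}\label{eq:cost}
P\Big[\max_{j\le m}\Gamma_j(Y)>m(H+3\epsilon)\Big]\le e^{-\delta m},
\end{equation}
where $\Gamma_j(y):=\log g_j(y_1,\dots,y_j)+\sum_{i=1}^jV((\psi*y)_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $r'\in(r,H)$. No law in $\mathcal K_{r'}$ is feasible. The function $E_Q[a(0)(U(0)-C_p)]$ is affine and continuous in $Q$ on the compact convex set $\mathcal K_{r'}$. It is also affine in $a$, and continuous for the uniform norm. By the minimax theorem \cite{Si} and \eqref{eq:dual},
\[
\inf_a\max_{Q\in\mathcal K_{r'}}E_Q\big[a(0)(U(0)-C_p)\big]=\max_{Q\in\mathcal K_{r'}}E_Q\,\ell(M_Q-C_p)<0 .
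\]
The last maximum is attained by upper semicontinuity. Choose a rule for which the maximum on the left is negative. By \eqref{eq:moment}, for small $\kappa$ we have $E_QF(0)<0$ on $\mathcal K_{r'}$, and in particular under the true law. Lemma~\ref{lem:approx} gives the probability bound.

(ii) Take $B$ and $\eta$ from Lemma~\ref{lem:block} below. Let $(Y_j)$ be a concatenation of independent copies of the vector of length $b$ given there. Then \eqref{eq:drift} holds for all $j$.

Suppose that the index $i$ has position $i'$ within its block. Then $(\psi*Y)_i$ differs from the convolution computed within that block by at most $B\sum_{k\ge i'}|\psi_k|$. Both numbers lie in $[-B\|\psi\|_1,B\|\psi\|_1]$, where $V$ is bounded and uniformly continuous. We fix $b$ so large that the resulting changes in $V$ total at most $b\epsilon/2$ per block.

The contribution of an incomplete block to $\Gamma_j$ is bounded above by a constant, since the block density is bounded and has bounded support. Hence, for $j\le m$,
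\[
\Gamma_j(Y)\le\sum_{i\le j/b}\Gamma^{(i)}+\frac{m\epsilon}2+O(1),
\]
where the $\Gamma^{(i)}$ are i.i.d.\ copies of $\Gamma_b(Y)$. These are bounded above and have mean at most $b(H+\epsilon)$. So $Ee^{\lambda\Gamma^{(1)}}\le e^{\lambda b(H+3\epsilon/2)}$ for some $\lambda>0$. The sum therefore exceeds $m(H+2\epsilon)$ with probability at most $e^{-\lambda m\epsilon/2}$. A union bound over $j$ gives \eqref{eq:cost}.
\end{proof}

We next apply part (ii) to the controlled workload. The past at time $s$ acts on the future through
\[
z_j(s):=\sum_{k\ge j}\psi_kU(s+j-k),\qquad j\ge1 .
\]
Call a time $s\ge m$ \emph{$(m,\gamma)$-exposed} if
\begin{gather}
\sum_{j=1}^{m+d}|z_j(s)|^q\le\gamma m,\qquad\sum_{u=s-m+1}^s|D(u)|\le m^2,\label{eq:calm}\\
n(s+1)\ge\tfrac12\max_{s-m<u\le s}n(u).\label{eq:record}
\end{gather}
This event belongs to $\mathcal F_s$. At an exposed time the recent surplus is at most polynomial in $m$, relative to the next weight:
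\begin{equation}\label{eq:cushion}
G(s-m,s)\ge-2m^2n(s+1).
\end{equation}

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ there are $\gamma>0$ and $m_0$ such that, for every policy, every $m\ge m_0$ and every $s\ge e^{\sqrt m}$,
\[
P\big[R_{s+m+d}\ge m\,\big|\,\mathcal F_s\big]\ge e^{-m(H+8\epsilon)}
\]
almost surely on the event that $s$ is $(m,\gamma)$-exposed.
\end{theorem}

\begin{proof}
Take $B,\eta,\delta$ and $(Y_j)$ from Theorem~\ref{thm:tool}(ii). By Assumption~\ref{as:main}(ii) there is $K_1>0$ such that, for all $z$,
\begin{align}
V(x+z)&\le V(x)+\epsilon+K_1|z|^q&&\text{if }|x|\le B\|\psi\|_1,\label{eq:V1}\\
V(x+z)&\le K_1(1+|x|^q+|z|^q)&&\text{for all }x.\label{eq:V2}
\end{align}
Put $\gamma=\epsilon/K_1$ and $B_m=m^{1/(2q)}$. Condition on $\mathcal F_s$, with $s$ exposed, and write $P_s$ for the conditional law. Let $U_j=U(s+j)$ and $\mathcal H_j=\mathcal F_{s+\max\{j,0\}}$. Below, $m$ exceeds a threshold that depends on neither $s$ nor the policy.

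\emph{The change of measure.} We have $\zeta(s+j)=(\psi*U)_j+z_j(s)$, which is a change of variables with Jacobian one. Hence
\[
\mathcal L_j:=g_j(U_1,\dots,U_j)\exp\Big\{\sum_{i=1}^jV(\zeta(s+i))\Big\},\qquad\mathcal L_0:=1,
\]
is a $P_s$-martingale for $(\mathcal H_j)$. Define $d\tilde P=\mathcal L_m\,dP_s$. Under $\tilde P$ the vector $(U_1,\dots,U_m)$ has the law of $(Y_1,\dots,Y_m)$, and given $\mathcal H_j$ its remaining coordinates have density $g_m/g_j$. The noise variables at time $s+j$ keep their law and remain independent of $\mathcal H_{j-1}$.

Let $\mathcal E_j\in\mathcal H_j$ be the event that, for all $1\le i\le j$,
\[
|U_i|\le B,\qquad|\bar\varepsilon(s+i)|\le B_m,\qquad\Gamma_i(U)\le m(H+3\epsilon).
\]
By Jensen's inequality, $\tilde Ee^{\lambda|\bar\varepsilon(s+i)|}\le Ee^{\lambda|\varepsilon_{1,1}(1)|}$, which is finite for small $\lambda>0$. Together with \eqref{eq:cost}, this gives $\tilde P[\mathcal E_m^c]\le m^{-3}$. For $j\le m$, \eqref{eq:V1} and \eqref{eq:calm} give $\mathcal L_j\le e^{m(H+5\epsilon)}$ on $\mathcal E_j$. Consequently, for any stopping time $\tau'\le m$ and any $A\in\mathcal H_{\tau'}$,
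\begin{equation}\label{eq:transfer}
\tilde P[A]\ge2m^{-3}\quad\text{implies}\quad P_s[A\cap\mathcal E_{\tau'}]\ge m^{-3}e^{-m(H+5\epsilon)}\ge e^{-m(H+6\epsilon)} .
\end{equation}

For $1\le j\le m$ put $\hat D_j=U_j+[\bar\varepsilon(s+j)]_{B_m}-C_p$. The bound $|\hat D_j|\le2B_m$ holds $\tilde P$-almost surely. It also holds on $\mathcal E_j$, where $\hat D_j=D(s+j)$. For every $\mathcal H_{j-d}$-measurable $w$ with values in $[\rho,1]$,
\begin{equation}\label{eq:adv}
\tilde E[w\hat D_j]\ge\tfrac\eta2\,\tilde Ew .
\end{equation}
To see this, condition on $\mathcal H_{j-d}$ and use $wy\ge\ell(y)$ with \eqref{eq:drift}. This gives $\tilde E[w(U_j-C_p-\eta)]\ge0$. Moreover, the mean of the truncated noise given $\mathcal H_{j-1}$ is at most $E\varepsilon_{1,1}(1)^2/B_m\le\eta/2$ in absolute value.

\emph{The case $\rho>0$.} Let $w_j=n(s+j)/\lfloor(s+j)^\alpha\rfloor$ and $\Sigma=\sum_{j=1}^mw_j\hat D_j$. Under $\tilde P$ we have $\Sigma\le2mB_m$, and $\tilde E\Sigma\ge m\rho\eta/2$ by \eqref{eq:adv}. Hence $\tilde P[\Sigma>1]\ge2m^{-3}$. On $\mathcal E_m$,
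\[
|s^{-\alpha}G(s,s+m)-\Sigma|\le2mB_m\max_{j\le m}\big|s^{-\alpha}\lfloor(s+j)^\alpha\rfloor-1\big|<1,
\]
because $s\ge e^{\sqrt m}$. So $(s,s+m)$ is a latency period on $\{\Sigma>1\}\cap\mathcal E_m$, and \eqref{eq:transfer} finishes this case.

\emph{The case $\rho=0$.} By scaling, \eqref{eq:adv} now holds for all bounded, nonnegative, $\mathcal H_{j-d}$-measurable $w$. Put $w_j=n(s+j)/n(s+1)$ and $\hat G_j=\sum_{i=1}^jw_i\hat D_i$. Define
\[
\tau:=\min\big\{0\le j\le m:\ \hat G_j+2B_m(w_{j+1}+\dots+w_{j+d})>2m^2\big\},
\]
with $\min\emptyset=\infty$. The weights are chosen $d$ steps ahead, so $\tau$ is a stopping time. The event $A:=\{\tau\le m\}\cup\{\hat G_m>0\}$ belongs to $\mathcal H_{\tau\wedge m}$.

Whether $\tau=0$ is determined by $\mathcal F_s$, and in that case $\tilde P[A]=1$. Otherwise consider
\[
\Sigma:=\sum_{j=1}^mw_j1_{\{\tau>j-d\}}\hat D_j=\hat G_l,\qquad l=\min\{\tau+d-1,m\}.
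\]
Since $0\le l-d<\tau$, we have $\tilde P$-almost surely
\[
\Sigma\le\hat G_{l-d}+2B_m(w_{l-d+1}+\dots+w_l)\le2m^2 .
\]
By \eqref{eq:adv}, every term of $\Sigma$ has nonnegative mean, and the first has mean at least $\eta/2$ because $w_1=1$. Also $\{\Sigma>0\}\subset A$. It follows that $\tilde P[A]\ge\eta/(4m^2)$. In both situations, \eqref{eq:transfer} yields
\begin{equation}\label{eq:A}
P_s[A\cap\mathcal E_{\tau\wedge m}]\ge e^{-m(H+6\epsilon)} .
\end{equation}

On the part of this event where $\tau=\infty$, the segment $(s,s+m)$ is a latency period. On $\{\tau=j\}\cap\mathcal E_j$, we further require
\begin{equation}\label{eq:force}
U_i\in[4B_m,4B_m+1]\quad\text{and}\quad|\bar\varepsilon(s+i)|\le B_m\qquad\text{for }j<i\le j+d .
\end{equation}
Given $\mathcal H_{i-1}$, the two requirements at step $i$ are independent under $P_s$. The second has probability at least $1/2$. If the earlier requirements are met, then by \eqref{eq:V2} the first has probability at least
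\[
\exp\big\{-K_1\big(1+(5\|\psi\|_1B_m)^q+|z_i(s)|^q\big)\big\}.
\]
Since $B_m^q=\sqrt m$, \eqref{eq:calm} shows that \eqref{eq:force} has probability at least $e^{-2\epsilon m}$ given $\mathcal H_j$.

Under \eqref{eq:force} we have $D(s+i)\ge2B_m$ for $j<i\le j+d$. The definition of $\tau$ then gives $G(s,s+j+d)>2m^2n(s+1)$. By \eqref{eq:cushion}, the segment $(s-m,s+j+d)$ is a latency period, and its length exceeds $m$. Combining this with \eqref{eq:A} proves the theorem.
\end{proof}

It remains to prove the two lemmas used above.

\begin{lemma}\label{lem:approx}
Let $F=f(U(-L),\dots,U(0))$, where $f$ is continuous and grows at most linearly, and let $r\ge0$. Then $Q\mapsto E_QF$ is continuous on $\mathcal K_r$. If it is negative on $\mathcal K_r$, then
\[
\limsup_{m\to\infty}\frac1m\log P\Big[\sum_{u=1}^mF(u)\ge0\Big]\le-r .
\]
\end{lemma}

\begin{proof}
For each $\epsilon_1>0$ there is a constant $K'$ such that
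\[
|f(x)-f(y)|\le\epsilon_1\Big(1+\sum_i|x_i|^q\Big)+K'\sum_i|x_i-y_i|\qquad\text{for all }x,y .
\]
For large $x$ this follows from linear growth and $q>1$. For the remaining $x$ it follows from linear growth and local uniform continuity. Let $U_\nu(t)=\sum_{k\le\nu}\phi_k[\zeta(t-k)]_\nu$. Then
\begin{align*}
|U(t)-U_\nu(t)|&\le\sum_k|\phi_k|\big(\nu^{1-q}+1_{\{k>\nu\}}\big)\big(1+|\zeta(t-k)|^q\big),\\
|U(t)|^q&\le\|\phi\|_1^{q-1}\sum_k|\phi_k||\zeta(t-k)|^q .
\end{align*}
The function $F'=f(U_\nu(-L),\dots,U_\nu(0))$ is bounded and continuous, and depends on finitely many coordinates. Given $\epsilon>0$, take $\epsilon_1$ small and then $\nu$ large to obtain
\[
|F-F'|\le\frac{\epsilon\theta}{r+A_0}\sum_kw_k\big(1+|\zeta(k)|^q\big),\qquad w_k\ge0,\quad\sum_kw_k\le1 .
\]
By \eqref{eq:moment}, $E_Q|F-F'|\le\epsilon$ on $\mathcal K_r$. This proves continuity. By \eqref{eq:jensen} and Markov's inequality,
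\[
P\Big[\sum_{u=1}^m|F(u)-F'(u)|\ge\epsilon m\Big]\le e^{-rm}.
\]
If $E_QF<0$ on $\mathcal K_r$, choose $\epsilon$ so that $E_QF\le-3\epsilon$ there. Then no $Q\in\mathcal K_r$ has $E_QF'\ge-\epsilon$. The last display and \eqref{eq:DV}, applied to $F'$ with $y=-\epsilon$, give the claim.
\end{proof}

The next lemma makes an optimal law bounded. Plain truncation would create atoms and could violate the forecast constraint. We instead reduce the load modulo a large number, and then correct its conditional mean by a shift that depends only on the past.

\begin{lemma}\label{lem:block}
For every $\epsilon>0$ there are $B,\eta>0$ with the following property. For all large $b$ there is a random vector $Y\in[-B,B]^b$ with a bounded density $g_b$, such that \eqref{eq:drift} holds for $j\le b$ and $E\Gamma_b(Y)\le b(H+\epsilon)$.
\end{lemma}

\begin{proof}
We work under a law $Q$ that attains \eqref{eq:H}. For $1\le j\le b$ put $U^0_j=\sum_{k<j}\phi_k\zeta(j-k)$, so that $(\psi*U^0)_j=\zeta(j)$. Let
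\[
\mathcal G_j=\sigma(\zeta(1),\dots,\zeta(j))=\sigma(U^0_1,\dots,U^0_j),
\]
taken to be trivial for $j\le0$. Let $M_j=E[U(j)\mid\mathcal G_{j-d}]$. Since $\ell$ is concave, $E\ell(M_j-C_p)\ge0$.

For $\nu>|C_p|$, write $U^0_j=\tilde U_j+2\nu I_j$ with $\tilde U_j\in[-\nu,\nu)$ and $I_j\in\mathbb Z$. Let $\upsilon_j$ be uniform on $[0,4\eta]$, independent of each other and of $\zeta$. Define
\[
Y'_j=\tilde U_j-E[\tilde U_j\mid\mathcal G_{j-d}]+[M_j]_\nu,\qquad Y_j=Y'_j+\upsilon_j .
\]
Then $|Y_j|\le B:=3\nu+4\eta$, and $Y$ has a density bounded by $(4\eta)^{-b}$.

\emph{Distance.} Put $U^*(j)=\sum_k|\phi_k||\zeta(j-k)|\in L^q$. Then
\begin{equation}\label{eq:wrap}
|\tilde U_j-U^0_j|=2\nu|I_j|\le2U^*(j)1_{\{U^*(j)\ge\nu\}} .
\end{equation}
We also have $|M_j-[M_j]_\nu|\le E[(|U(j)|-\nu)_+\mid\mathcal G_{j-d}]$ and
\[
Y'_j-U^0_j=(\tilde U_j-U^0_j)+E[U(j)-\tilde U_j\mid\mathcal G_{j-d}]+([M_j]_\nu-M_j).
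\]
Therefore
\[
\|Y_j-U^0_j\|_q\le5\big\|U^*(0)1_{\{U^*(0)\ge\nu\}}\big\|_q+\|\zeta(0)\|_q\sum_{k\ge j}|\phi_k|+4\eta .
\]
Let $\eta\to0$ and $\nu,b\to\infty$ in any manner. By Young's inequality,
\[
\frac1b\sum_{j=1}^bE|(\psi*Y)_j-\zeta(j)|^q\to0 .
\]
So, at a uniformly random index $j$, the variable $(\psi*Y)_j$ converges in law to $\zeta(0)$ and has uniformly integrable $q$th powers. Assumption~\ref{as:main}(ii) now gives
\begin{equation}\label{eq:energy}
\frac1b\sum_{j=1}^bEV((\psi*Y)_j)\to EV(\zeta(0)).
\end{equation}

\emph{Entropy.} We write $\Ent$ for differential entropy, and for Shannon entropy in the case of $I=(I_1,\dots,I_b)$. The map from $(\zeta(1),\dots,\zeta(b))$ to $U^0$ has Jacobian one, so
\[
\Ent(U^0)=bEV(\zeta(0))-\KL_b(Q)\ge bEV(\zeta(0))-bH .
\]
Once $I$ is fixed, $Y'_j-U^0_j$ is a Borel function of $U^0_1,\dots,U^0_{j-1}$. Such a triangular map is a bijection of $\mathbb R^b$ that preserves Lebesgue measure. Conditioning does not increase entropy, and $I$ is a function of $U^0$. Hence
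\[
\Ent(Y)\ge\Ent(Y\mid I,\upsilon)=\Ent(Y'\mid I)=\Ent(U^0\mid I)\ge\Ent(U^0)-\sum_{j=1}^b\Ent(I_j).
\]
By \eqref{eq:wrap}, $E|I_j|\le EU^*(0)/\nu$. Comparison with a two-sided geometric law shows that $\max_j\Ent(I_j)\to0$ as $\nu\to\infty$, uniformly in $b$. Since $E\log g_b(Y)=-\Ent(Y)$, these bounds and \eqref{eq:energy} give $E\Gamma_b(Y)\le b(H+\epsilon)$ whenever $\eta$ is small enough and $\nu,b$ are large enough. Fix such an $\eta$.

\emph{Drift.} Given $\mathcal G_{j-d}$ and $(\upsilon_i,i\le j-d)$, the mean of $Y_j$ is $[M_j]_\nu+2\eta$. By concavity of $\ell$, it suffices to show that $E\ell([M_j]_\nu+\eta-C_p)\ge0$. If $\rho=0$, then $M_j\ge C_p$ almost surely, so $[M_j]_\nu\ge C_p$ and the inequality holds. If $\rho>0$, then
\[
E\ell([M_j]_\nu+\eta-C_p)\ge E\ell(M_j-C_p)+\rho\eta-E(U(0)-\nu)_+ ,
\]
which is nonnegative for large $\nu$. The choice of $\nu$, and hence of $B$, does not depend on $b$.
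\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:gain} and Required Lemmas}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\{T_r\le t\}=\{R_t\ge r\}$, it suffices to prove the statements about $R_t$.

(i) Take $0<x<1/H$, and then $\epsilon>0$ with $x(H+8\epsilon)<1$. Let $\gamma$ be as in Theorem~\ref{thm:lower}. For large $t$ put $m=\lceil x\log t\rceil$ and $J=\lfloor t/\log^5t\rfloor$. Let $\tau_1$ be the first $(m,\gamma)$-exposed time that is at least $t/2$. Let $\tau_{i+1}$ be the first one that is at least $\tau_i+m+d$. These are stopping times.

By Lemma~\ref{lem:count} below, $P[\tau_J>3t/4]\le t^{-\delta_1}$. Applying Theorem~\ref{thm:lower} at $\tau_1,\dots,\tau_J$ in turn gives
\[
P[R_t<m]\le t^{-\delta_1}+\big(1-e^{-m(H+8\epsilon)}\big)^J .
\]
The product $Je^{-m(H+8\epsilon)}$ exceeds a positive power of $t$, so the bound is summable along $t=2^i$. The Borel--Cantelli lemma and the monotonicity of $R_t$ give $\liminf R_t/\log t\ge x$ almost surely. Let $x\uparrow1/H$.

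(ii) If $H=0$, then by (i) the policy $n(t)=\lfloor t^\alpha\rfloor$ will do. Suppose that $H>0$, and take $r_i\in(0,H)$ increasing to $H$. For each $i$, Theorem~\ref{thm:tool}(i) provides a rule $a_i$ with memory $L_i$, a constant $\kappa_i$ and a sequence $F_i$. Let its probability bound hold for $m\ge m_i$.

We use these rules on successive epochs. To handle the changes of rule, put, for $i\ge2$,
\[
\Theta_i(s)=\sup\Big\{l-k:\ k\le s\le l,\ \sum_{k<u\le s}F_{i-1}(u)+\sum_{s<u\le l}F_i(u)\ge0\Big\}.
\]
Both sequences are stationary and ergodic with negative mean. So $\Theta_i(s)$ is almost surely finite, and its law does not depend on $s$. Choose integers $t_i$, with $t_{i+1}\ge2t_i$, so large that
\begin{equation}\label{eq:switch}
P\big[\Theta_i(t_i)\ge\sqrt{\log t_i}\,\big]\le2^{-i}\qquad(i\ge2).
\end{equation}
We also require $\sqrt{\log t_i}$ to exceed $m_i$, $d+L_i$, $1/\kappa_i$, $1/\inf a_i$ and the Lipschitz constant of $a_i$ for the maximum norm.

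Write $\hat U(u)=\bar X(u-1,u)$. Let $n(t)=\lfloor t^\alpha\rfloor$ for $t\le t_1$. For $t_i<t\le t_{i+1}$ let
\[
n(t)=\Big\lceil\lfloor t^\alpha\rfloor\,a_i\big(\hat U(t-d-L_i),\dots,\hat U(t-d)\big)\Big\rceil,\qquad F(t)=F_i(t).
\]
This is a policy of the required form. For large $t$ it satisfies $n(t)\ge t^{\alpha/2}$. Bernstein's inequality, applied conditionally on $\mathcal F_{t-1}$, and the Borel--Cantelli lemma show that almost surely
\begin{equation}\label{eq:noise}
|\hat U(t)-U(t)|=|\bar\varepsilon(t)|\le t^{-\alpha/8}\qquad\text{for all large }t .
\end{equation}

Fix $x>1/H$. Call a segment $(k,l)$ \emph{basic} if $x\log k\le l-k\le3x\log k$. For large $k$ a basic segment meets at most two epochs. If $t_i\le k<l\le t_{i+1}$, then $P[\sum_{k<u\le l}F(u)\ge0]\le k^{-xr_i}$. These bounds are summable over the basic segments, because $xr_i\to xH>1$. If $k<t_i<l$, then $\sum_{k<u\le l}F(u)\ge0$ implies the event in \eqref{eq:switch}. Hence, almost surely, $\sum_{k<u\le l}F(u)<0$ for all basic segments with $k$ large.

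Let $(k,l)$ be such a segment, and let $u\in(k,l]$ lie in the epoch $(t_i,t_{i+1}]$. By \eqref{eq:noise} and the choice of $t_i$, both $|k^{-\alpha}n(u)-a_i(u)|$ and $|\bar\varepsilon(u)|$ are bounded by a fixed negative power of $k$. On the other hand, $\kappa_i\ge1/\sqrt{\log u}$. For large $k$ it follows that
\[
k^{-\alpha}n(u)D(u)\le F(u)-\kappa_i/2 .
\]
So there is an almost surely finite $k_0$ such that $G(k,l)\le-1$ for every basic segment with $k\ge k_0$.

If $k_0$ is large enough, every segment with $k\ge k_0$ and $l-k\ge x\log k$ is a concatenation of basic ones. Indeed, if it is not basic, cut it at $k'=k+\lceil x\log k\rceil$, note that $l-k'\ge x\log k'$, and repeat. Such a segment is therefore not a latency period. The same decomposition shows that $G(k_0,l)\to-\infty$ as $l\to\infty$, so only finitely many latency periods start before $k_0$. Thus $R_t\le x\log t$ for all large $t$. Let $x\downarrow1/H$ and use (i).
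\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
A law $Q$ with $h(Q)<\infty$ is feasible exactly when
\begin{equation}\label{eq:feas}
E_QU(0)-C_p\ge(1-\rho)\Psi(Q),\qquad\Psi(Q):=E_Q(M_Q-C_p)_+ .
\end{equation}
By Lemma~\ref{lem:approx}, $E_QU(0)$ is continuous on each $\mathcal K_r$. By the same lemma and \eqref{eq:dual} with $\rho=0$, the functional $\Psi$ is lower semicontinuous there, for any real $C_p$.

The quantity $\KL_b(Q)-b(\lambda_*E_QU(0)-\Lambda(\lambda_*))$ is the relative entropy of the $b$-dimensional marginal of $Q$ with respect to that of $Q^*$. Hence
\begin{equation}\label{eq:tilt}
h(Q)\ge\Lambda^*(C_p)+\lambda_*\big(E_QU(0)-C_p\big),
\end{equation}
with equality only for $Q=Q^*$. Since $\lambda_*>0$, this gives $H\ge\Lambda^*(C_p)$. For the tilted laws we have
\[
h(Q^x)=\Lambda^*(x),\qquad E_{Q^x}U(0)=x,\qquad M_{Q^x}=x+\sum_{k\ge d}\phi_k\big(\zeta(-k)-x/\phi\big).
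\]
In particular $\Psi(Q^*)=\chi_d$. The one-dimensional marginal of $Q^x$ is continuous in $x$ for the $L^1$-Wasserstein distance, so $x\mapsto\Psi(Q^x)$ is continuous.

We first prove (ii). Fix $\chi>\chi_d$. For $\rho$ close to $1$, the law $Q^x$ with $x=C_p+(1-\rho)\chi$ satisfies \eqref{eq:feas}. Thus
\[
H\le\Lambda^*\big(C_p+(1-\rho)\chi\big)=\Lambda^*(C_p)+(1-\rho)\lambda_*\chi+o(1-\rho).
\]
Let $Q_\rho$ attain $H$. As $\rho\uparrow1$ these laws stay in a compact set $\mathcal K_r$. Every limit point has $h\le\Lambda^*(C_p)$ and $EU(0)\ge C_p$, so it equals $Q^*$ by \eqref{eq:tilt}. Therefore $\liminf\Psi(Q_\rho)\ge\chi_d$. By \eqref{eq:feas} and \eqref{eq:tilt},
\[
H\ge\Lambda^*(C_p)+(1-\rho)\lambda_*\Psi(Q_\rho),
\]
and (ii) follows.

Next we prove (i). If $\rho=1$, or if $\phi_k=0$ for all $k\ge d$, then $Q^*$ is feasible and $H=\Lambda^*(C_p)$. Otherwise $\chi_d>0$, and (ii) gives strict inequality for $\rho<1$ close to $1$. The feasible set shrinks as $\rho$ decreases, so the inequality is strict for every $\rho<1$.

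For (iii), let $\zeta(0)\sim N(0,\sigma^2)$, so that $\lambda_*=C_p/(\phi\sigma)^2$. Let $Q'$ be the law of $(\zeta(t)-C_p/\phi)$ under $Q$. Expanding the square in $V$ gives
\[
h(Q)=h(Q')+\Lambda^*(C_p)+\lambda_*E_{Q'}U(0).
\]
Since $M_{Q'}$ has the law of $M_Q-C_p$, we obtain
\[
H-\Lambda^*(C_p)=\min\big\{h(Q')+\lambda_*E_{Q'}U(0):\ E_{Q'}U(0)\ge(1-\rho)E_{Q'}(M_{Q'})_+\big\}.
\]
The constraint does not involve $C_p$, and it forces $E_{Q'}U(0)\ge0$. So the minimum is nondecreasing in $C_p$. By Lemma~\ref{lem:gauss} below, it is at most $r:=\frac12\log v_d$.

The minimizers therefore lie in $\mathcal K_r$ and satisfy $0\le E_{Q'}U(0)\le r/\lambda_*$. Let $\bar Q$ be a limit point as $C_p\to\infty$. Then $E_{\bar Q}U(0)=0$. Since $\rho<1$, lower semicontinuity also gives $E_{\bar Q}(M_{\bar Q})_+=0$. Hence $M_{\bar Q}=0$, and Lemma~\ref{lem:gauss} gives $h(\bar Q)\ge r$. As $h$ is lower semicontinuous, the minimum tends to $r$.
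\end{proof}

\begin{lemma}\label{lem:count}
Fix $x,\gamma>0$ and put $m=\lceil x\log t\rceil$. There is $\delta_1>0$ such that, for every policy and all large $t$, the interval $[t/2,3t/4]$ contains at least $t/\log^3t$ times that are $(m,\gamma)$-exposed, with probability at least $1-t^{-\delta_1}$.
\end{lemma}

\begin{proof}
Let $n^*(s)=\max_{s-m<u\le s}n(u)$. If \eqref{eq:record} fails at each of $s,\dots,s+m-1$, then $n^*$ does not increase along this stretch, and $n^*(s+m)<n^*(s)/2$. Up to time $t$ we have $1\le n^*\le t^\alpha$. So \eqref{eq:record} cannot fail at $m\lceil\alpha\log_2t\rceil$ consecutive times in $[t/2,3t/4]$. On every path, it therefore holds at no fewer than $2t/\log^3t$ times in this interval.

We turn to \eqref{eq:calm}. We have
\[
|z_j(s)|\le\sum_{i\ge0}y_{j,i}|\zeta(s-i)|,\qquad y_{j,i}=\sum_{k=j}^{j+i}|\psi_k||\phi_{j+i-k}| .
\]
All row and column sums of $(y_{j,i})$ are at most $K_2:=\|\psi\|_1\|\phi\|_1$. Moreover, $\sum_iy_{j,i}=\|\phi\|_1\sum_{k\ge j}|\psi_k|\to0$ as $j\to\infty$. By H\"older's inequality,
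\[
\sum_{j=1}^{m+d}|z_j(s)|^q\le K_2^q\sum_{i\ge0}w_i|\zeta(s-i)|^q,\qquad w_i=\frac1{K_2}\sum_{j=1}^{m+d}y_{j,i},
\]
where $w_i\le1$ and $\sum_iw_i=o(m)$. By \eqref{eq:jensen}, the first condition in \eqref{eq:calm} fails with probability at most $\exp\{-\theta\gamma m/K_2^q+o(m)\}$.

The second condition can fail only if $|D(u)|>m$ for one of $m$ values of $u$. For small $\lambda>0$, Jensen's inequality bounds $Ee^{\lambda|D(u)|}$ uniformly in $u$ and in the policy. So this probability is also exponentially small in $m$.

Thus, for some $\delta_1>0$, each $s$ violates \eqref{eq:calm} with probability at most $t^{-2\delta_1}$. By Markov's inequality, more than $t/\log^3t$ times in the interval violate it with probability at most $t^{-2\delta_1}\log^3t\le t^{-\delta_1}$.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $\zeta(0)\sim N(0,\sigma^2)$, then $\min\{h(Q):h(Q)<\infty,\ M_Q=0\}=\frac12\log v_d$.
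\end{lemma}

\begin{proof}
Suppose that under $Q$ the sequence $\zeta$ is centered and has spectral density $f$ with respect to $d\omega/2\pi$. Its entropy rate is at most $\frac12\log(2\pi e)+\frac1{4\pi}\int\log f$, with equality if it is Gaussian \cite[Chapter 12]{CT}. Hence
\begin{equation}\label{eq:spec}
h(Q)\ge\frac1{4\pi}\int_{-\pi}^\pi\Big(\frac f{\sigma^2}-1-\log\frac f{\sigma^2}\Big)d\omega,
\end{equation}
with equality for Gaussian $Q$. Let $f=v|p/\Phi|^2$, where $v>0$ and $p$ is a polynomial with $p(0)=1$. Jensen's formula gives $\frac1{2\pi}\int\log f\ge\log v$, with equality if $p$ has no zero in the open unit disc.

Let $h(Q)<\infty$ and $M_Q=0$. Then $U$ is centered and nondegenerate, and its covariances vanish at all lags of at least $d$. By the Fej\'er--Riesz theorem, its spectral density is $v|p|^2$, with $v>0$ and with $p$ as in \eqref{eq:vd} and free of zeros in the open disc. So $f=v|p/\Phi|^2$, and \eqref{eq:spec} gives
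\[
h(Q)\ge\frac12\Big(\frac{vv_d}{\sigma^2}-1-\log\frac v{\sigma^2}\Big)\ge\frac12\log v_d .
\]

Conversely, let $p(z)=\sum_{k<d}p_kz^k$ attain \eqref{eq:vd}, and let $e(t)$ be i.i.d.\ $N(0,v)$ with $v=\sigma^2/v_d$. Put $U(t)=\sum_{k<d}p_ke(t-k)$, and let $Q$ be the law of $\zeta(t)=\sum_k\psi_kU(t-k)$. Then $U(0)$ is independent of $(\zeta(s),s\le-d)$, so $M_Q=0$. Equality in \eqref{eq:spec} gives $h(Q)\le\frac12\log v_d$.
\end{proof}

\end{document}
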